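# When enriching local information removes the advantage of event-triggered consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**

A level-triggering rule can lower a consensus cost by a factor of three compared with periodic control. The same rule can lose to periodic control once every event also lets all local controllers read their own state. We determine which property of the information structure decides whether event-triggering can pay off. We consider identical linear agents with full impulsive actuation, independent Wiener noise exciting all modes, rightmost eigenvalues on the imaginary axis, and a quadratic consensus cost on any weighted graph. An event of an agent lets a prescribed set of controllers, including its own, read their local states. We compare the best decentralized triggering rules and controllers with the best periodic schedule under the same rate budget. The relative advantage of event-triggering is always positive. For fixed agent dynamics, it vanishes along a sequence of networks if and only if an *effective event size* $n_{\rm eff}$, given by two convex programs, tends to infinity. For single integrators, the advantage lies between $c\,e^{-Cn_{\rm eff}}$ and $C\,n_{\rm eff}^{-1/3}$, and both bounds are sharp up to the constants. On a time grid, the upper bound extends, with a logarithmic correction, to a central scheduler that knows the future noise.

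## 1 Introduction

Event-triggered control (ETC) lets the state decide when to communicate, whereas time-triggered control (TTC) follows a schedule fixed in advance. For a single integrator, ETC achieves one third of the periodic cost at the same average rate [1]. For an isotropic $n$-dimensional integrator that is reset as a whole, the optimal ratio is $n/(n+2)$ [6]. A scheme that performs at least as well as optimal periodic control at the same rate is called *consistent* [2].

For multi-agent systems, few such comparisons exist [7]. In noisy single-integrator consensus, level-triggering was found to be consistent in [3] and inconsistent for large networks in [4]. Meister, Antunes and Allgöwer [5] traced the discrepancy to the information used by the controllers. If an event informs them only about the triggering agent, the factor three persists. If it also lets every controller read its own state, performance improves, but level-triggering is inconsistent for large $n$. Their analysis concerns one rule and two extreme information scenarios, and they ask what happens for other dynamics, topologies and rules. Recent designs for linear agents compare with all-time communication [8] or treat decoupled loops [9].

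Time-triggered schedules in which one transmission refreshes several sources have been studied under the name age of information [10,11]. Constant-factor guarantees for age-based scheduling of correlated Wiener sources are given in [12]. To our knowledge, no earlier work characterizes the information structures on which optimal ETC retains an advantage over optimal TTC.

For the agents specified in Section 2, our main contributions are as follows.

(a) We bound the relative advantage of optimal decentralized ETC from both sides in terms of one computable number $n_{\rm eff}$. The constants depend only on the agent dynamics. This gives a necessary and sufficient condition for the advantage to vanish, and a strictly consistent scheme for every information structure (Theorem 9).

(b) We show that decentralization is not what makes the advantage vanish, provided $n_{\rm eff}$ is large compared with the number of bits needed to describe an event on a time grid (Theorem 12).

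(c) We prove that both bounds in (a) are sharp for single integrators (Propositions 13 and 14).

The proofs do not identify either optimum. Instead, they convert any scheme of one kind into a scheme of the other kind. Three borrowed ideas enter: replaying a random run of an adaptive policy, as in adaptivity-gap arguments [13]; the rectangle property of communication protocols [14]; and bounding selection bias by information [15].

Section 2 states the problem, and Section 3 treats control inputs and the periodic baseline. Section 4 contains the main results, Section 5 the extremal examples, and Section 6 concludes.

*Notation:* We write $\mathcal V=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $a\wedge b=\min(a,b)$. The letters $Z,Z_1,Z_2,\dots$ denote independent standard normal variables. Positive constants $c,C$ may change from line to line and depend only on the matrices $(A,B)$ below. The symbol $\asymp$ means equality up to such constants.

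## 2 Problem formulation

### 2.1 Setup

Consider $n$ agents
$$
\mathrm dx_i=(Ax_i+u_i)\,\mathrm dt+B\,\mathrm dv_i,\qquad x_i(0)=0\in\mathbb R^m, \tag{1}
$$
with independent standard Wiener processes $v_i$ and possibly impulsive inputs $u_i$. We write $x_i=\xi_i+z_i$, where $\xi_i(t)=\int_0^te^{A(t-s)}B\,\mathrm dv_i(s)$ and $z_i$ is the response to the input.

Let $L$ be the Laplacian of an undirected graph with edge weights $w_{ij}\ge0$ and degrees $w_i=\sum_jw_{ij}>0$, and let $\mathbf L=L\otimes I_m$. The performance measure is
$$
J=\limsup_{M\to\infty}\frac1M\,\mathbb E\int_0^M x^\top\mathbf Lx\,\mathrm dt,\qquad x^\top\mathbf Lx=\sum_{i<j}w_{ij}|x_i-x_j|^2. \tag{2}
$$

**Assumption 1** *The pair $(A,B)$ is controllable, and the largest real part of an eigenvalue of $A$ is zero.*

This assumption holds throughout. Let $p$ be twice the size of the largest Jordan block of $A$ on the imaginary axis, minus one. Thus $p=1$ for single integrators ($m=1$, $A=0$, $B=1$) and harmonic oscillators, and $p=3$ for double integrators. Define
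$$
g(t)=\|e^{At}B\|_F^2,\qquad q(a)=\int_0^ag(t)\,\mathrm dt,\qquad f(r)=\int_0^\infty g(t)e^{-rt}\,\mathrm dt .
$$
Here $q(a)$ is the mean-square error accumulated over time $a$, and $f(r)$ is its mean at an exponential time of rate $r$. For single integrators, $q(a)=a$ and $f(r)=1/r$.

Controllability gives matrices $K_k$ with $I=\sum_kA^kBK_k$, hence $e^{At}=\sum_kA^ke^{At}BK_k$. With the Jordan form, this yields $g(t)\asymp\|e^{At}\|_F^2\asymp(1+t)^{p-1}$. Consequently $q(a)\asymp a\,g(a)$, and for $K\ge1$,
$$
cKq(a)\le q(Ka)\le CK^pq(a),\qquad q(Ka)\le K^Cq(a),\qquad f(r)\asymp q(1/r). \tag{3}
$$

### 2.2 Triggering instants

Each agent observes its own noise path and hears all broadcasts without delay. A *decentralized triggering scheme* is defined recursively. At $t_0=0$, the public record $h_0$ consists of a random seed independent of the noise. Given $h_k$, agent $i$ has a candidate time
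$$
\tau_i(h_k,v_i)\in[t_k,\infty],
$$
which is jointly measurable and, for fixed $h_k$, a stopping time of $v_i$. The next instant is $t_{k+1}=\min_i\tau_i$, and all minimizers trigger. The record $h_{k+1}$ appends $t_{k+1}$, the set of minimizers, and their noise paths on $[0,t_{k+1}]$.

Since state paths can be reconstructed from noise paths and the record, this includes state-based rules. Rules may be asymmetric, randomized, history-dependent, and different across agents.

Let $N_i(M)$ count the triggers of agent $i$ in $[0,M]$, and let $N=\sum_iN_i$. The *rate* of a scheme is $\limsup_{M\to\infty}\mathbb E N(M)/M$. A *periodic schedule* repeats an arbitrary finite deterministic pattern of triggers.

### 2.3 Information scenarios

An *information structure* is a family of sets $\mathcal S_j\subseteq\mathcal V$ with $j\in\mathcal S_j$. When $j$ triggers, every agent $i\in\mathcal S_j$ is *refreshed*: its controller reads its local history. The *age* $a_i(t)$ is the time since the latest refresh of $i$ in $[0,t]$, where time $0$ counts as a refresh.

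A controller is admissible if $z_i(t)$ is a measurable function of $t$, the record at time $t$, and $v_i$ on $[0,t-a_i(t)]$. In particular, controllers may draw conclusions from silence. The two scenarios of [5] are $\mathcal S_j=\{j\}$ and $\mathcal S_j=\mathcal V$.

**Definition 2 (Advantage)** *Let $J_{\rm ET}(R)$ be the infimum of (2) over decentralized triggering schemes of rate at most $R>0$ and admissible controllers. Let $J_{\rm TT}(R)$ be the same infimum restricted to periodic schedules. The advantage of ETC is*
$$
\Gamma=1-J_{\rm ET}(R)/J_{\rm TT}(R).
$$

For triggering rates $\nu\in[0,\infty)^n$, define the refresh rates $r_i(\nu)=\sum_{j:\,i\in\mathcal S_j}\nu_j$.

**Definition 3 (Effective event size)** *With both minima taken over $\nu\ge0$ satisfying $\sum_j\nu_j\le R$, let*
$$
H=\min_\nu\sum_iw_if(r_i(\nu)),\qquad
\beta=\min_\nu\max_i\frac{w_if(r_i(\nu))}{r_i(\nu)},\qquad
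n_{\rm eff}=\frac{H}{R\beta}. \tag{4}
$$

Both programs are convex. Roughly, $H/R$ is the cost that the whole network accumulates between two events. Similarly, $\beta$ is the lowest achievable cap on the cost that a single agent accumulates between two of its refreshes.

For single integrators, $n_{\rm eff}$ does not depend on $R$, and
$$
n_{\rm eff}=RH/\gamma^2,\qquad \gamma=\min\Big\{\sum_j\nu_j:\ \nu\ge0,\ r_i(\nu)\ge\sqrt{w_i}\ \ \forall i\Big\}. \tag{5}
$$
For $w_i=1$, $\gamma$ is the fractional domination number of the information structure.

## 3 Control inputs and the periodic baseline

Let $\mathcal H_t$ be generated by the record at time $t$ and the paths $v_j$ on $[0,t-a_j(t)]$, $j\in\mathcal V$. This is the pooled information of all controllers. Put
$$
P_i(t)=\mathbb E\big|\xi_i(t)-\mathbb E[\xi_i(t)\mid\mathcal H_t]\big|^2 .
$$

**Lemma 4** *For every decentralized triggering scheme of finite rate and all admissible controllers,*
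$$
\mathbb E[x(t)^\top\mathbf Lx(t)]\ge\sum_iw_iP_i(t).
$$

The proof is given in Appendix A.

For a deterministic schedule, $P_i(t)=q(a_i(t))$. The bound is then attained by resetting $x_i$ to zero at each refresh, because the states are independent and centered. As in [5], the cost does not depend on the common consensus point, and we take the origin. We call $\sum_iw_iq(a_i(t))$ the *age cost* of a schedule.

**Lemma 5** *The following statements hold.*

*(a) Suppose a random schedule on $[0,M]$ has at most $R'M$ triggers in expectation and expected integrated age cost at most $J'M$. Then $J_{\rm TT}(R'')\le J'$ for all $R''>R'+n/M$.*

*(b) $J_{\rm TT}(R)\le K^CJ_{\rm TT}(KR)$ for $K\ge1$.*

*(c) $cH\le J_{\rm TT}(R)\le H$.*

**PROOF.** (a) Concatenate many independent samples, ending each with a trigger of all agents. By the law of large numbers, for any $\eta>0$ some finite concatenation has rate below $R''$ and average age cost below $J'+\eta$. Repeat this deterministic pattern.

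(b) Slowing a schedule by a factor $K$ multiplies all ages by $K$. Now apply (3).

(c) Independent Poisson triggers with rates $\nu_j$ have expected age cost at most $\sum_iw_if(r_i(\nu))$. Part (a), followed by (b) with $K\downarrow1$, gives the upper bound. Conversely, a periodic schedule with rates $\nu$ has $a_i\ge1/(2r_i(\nu))$ at least half of the time. By (3), its cost is at least $c\sum_iw_if(r_i(\nu))\ge cH$. ∎

## 4 Consistency analysis

### 4.1 An upper bound for all decentralized schemes

An agent can keep its error below the level predicted by its age only by sometimes triggering itself. The next lemma quantifies this, whatever the other agents do.

**Lemma 6** *Let $\ell>0$, let $b:[0,\ell]\to[2,\infty)$ be measurable, and put*
$$
\underline q(a)=(1-2e^{-b(a)/2})\,q(a),\qquad D=2\sup_{a\le\ell}q(a)b(a).
$$
*If $D<\infty$, every decentralized triggering scheme of finite rate satisfies*
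$$
\int_0^MP_i(t)\,\mathrm dt\ge\mathbb E\int_0^M\underline q(a_i(t)\wedge\ell)\,\mathrm dt-D\ell\,\mathbb EN_i(M).
$$

The proof is given in Appendix B. The last term counts only the triggers of agent $i$. Each event is therefore charged once, however many agents it refreshes.

**Proposition 7** *We have $\Gamma\le C\,n_{\rm eff}^{-1/(p+2)}$.*

**PROOF.** We replay the schedule of an ETC scheme and add a few Poisson triggers. Fix $\varepsilon\in(0,1]$, let $\nu$ attain $\beta$ in (4), and set
$$
\alpha_i=\varepsilon r_i(\nu),\qquad \ell_i=K_0/\alpha_i,\qquad \psi_i(a)=\int_0^ag(s)e^{-\alpha_is}\,\mathrm ds .
$$
By (3), we can choose $K_0\ge4$, depending only on $(A,B)$, such that
$$
\psi_i(a)\le f(\alpha_i)\le\tfrac14q(\ell_i/4)\qquad(a\ge0). \tag{6}
$$
Also, $q(a)-\psi_i(a)\ge(1-e^{-\alpha_ia/2})\int_{a/2}^ag$ and $\int_{a/2}^ag\ge c\,q(a)$. Hence there is a constant $c_0\in(0,\frac12]$ with
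$$
\psi_i(a)\le(1-c_0a/\ell_i)\,q(a)\qquad(0\le a\le\ell_i). \tag{7}
$$
Finally, (3) and the choice of $\nu$ give
$$
w_i\ell_iq(\ell_i)\le C\varepsilon^{-p-1}\beta. \tag{8}
$$

Take any scheme of rate at most $R$ and cost $J$. Apply Lemma 6 with $\ell=\ell_i$, $b(0)=2$, and $b(a)=2\ln(2\ell_i/(c_0a))$ for $a>0$. Then $\underline q(a)=(1-c_0a/\ell_i)q(a)$, so (6) and (7) show that $\underline q(a\wedge\ell_i)\ge\psi_i(a)$ for all $a$. Since $q(a)\le C(a/\ell_i)q(\ell_i)$ for $a\le\ell_i$, we also have $D\le Cq(\ell_i)$. Put
$$
\Psi=\int_0^M\sum_iw_i\psi_i(a_i(t))\,\mathrm dt .
$$
Summing over $i$ and using Lemma 4 and (8) yields
$$
\limsup_{M\to\infty}\frac{\mathbb E\Psi}{M}\le J+C\varepsilon^{-p-1}\beta R. \tag{9}
$$

Now take the random schedule generated by the scheme on $[0,M]$, and afterwards superpose independent Poisson triggers with rates $\varepsilon\nu_j$. These refresh agent $i$ at rate $\alpha_i$. The combined schedule thus has expected integrated age cost $\mathbb E\Psi$, and at most $((1+\varepsilon)R+o(1))M$ triggers in expectation. Lemma 5(a,b) gives
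$$
(1-C\varepsilon)J_{\rm TT}(R)\le J_{\rm TT}((1+2\varepsilon)R)\le J+C\varepsilon^{-p-1}\beta R .
$$
By Lemma 5(c), $\beta R=H/n_{\rm eff}\le CJ_{\rm TT}(R)/n_{\rm eff}$. Therefore
$$
\Gamma\le C\varepsilon+C\varepsilon^{-p-1}/n_{\rm eff}.
$$
If $n_{\rm eff}\ge1$, take $\varepsilon=n_{\rm eff}^{-1/(p+2)}$. Otherwise, use $\Gamma\le1$. ∎

### 4.2 A strictly consistent scheme

We now start from a periodic schedule and spend a small part of the budget on local alarms. Linear programming duality shows that every schedule leaves enough agents for which such alarms are worthwhile.

**Proposition 8** *We have $\Gamma\ge c\,e^{-Cn_{\rm eff}}$.*

**PROOF.** Write $J^*=J_{\rm TT}(R)$. By Lemma 5(b), there is a constant $C_1$ such that
$$
J_{\rm TT}((1-\delta)R)\le(1+C_1\delta)J^*\qquad(0\le\delta\le\tfrac12). \tag{10}
$$
Set $\Pi=(C_1+1)J^*/R$. By Lemma 5(c), $\Pi/\beta\le Cn_{\rm eff}$.

*Selecting agents.* Define $d_i>0$ by $w_if(d_i)/d_i=\beta$. The linear program
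$$
\min\Big\{\sum_j\nu_j:\ \nu\ge0,\ r_i(\nu)\ge d_i\ \ \forall i\Big\}
$$
has value $R$. Indeed, a minimizer for $\beta$ is feasible, and a feasible point of smaller total rate could be scaled up to reduce $\beta$. By duality, there is $y\ge0$ with
$$
\sum_{i\in\mathcal S_j}y_i\le1\ \ \forall j,\qquad\sum_iy_id_i=R .
$$
In particular, $y_i\le1$.

Consider any periodic schedule of finite cost with rates $\nu$, $\sum_j\nu_j\le R$, and write $r_i=r_i(\nu)$. Then $\sum_iy_ir_i\le R$. The set $\mathcal U=\{i:r_i\le2d_i\}$ thus satisfies $\sum_{i\notin\mathcal U}y_id_i\le R/2$, and so
$$
\sum_{i\in\mathcal U}d_i\ge R/2. \tag{11}
$$

*Adding alarms.* For $i\in\mathcal U$, let $s_i=1/(8d_i)$. Pack each gap between scheduled refreshes of $i$ with as many disjoint windows of length $2s_i$ as possible. The uncovered fraction of time is at most $2s_ir_i\le\frac12$, so there are at least $2d_i$ windows per unit time.

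At the midpoint $t$ of a window, agent $i$ computes
$$
\zeta=\xi_i(t)-e^{As_i}\xi_i(t-s_i),\qquad Y=w_i\int_0^{s_i}|e^{As}\zeta|^2\,\mathrm ds .
$$
If $Y\ge\Pi$, it triggers, and its controller subtracts $\zeta$ from $x_i$. All other agents ignore this alarm, and all scheduled resets remain in place.

The states of different agents remain independent and centered, because $Y$ is even in $\zeta$. Each $x_i$ is a sum of independent centered contributions from disjoint time intervals. The alarm replaces the contribution $\zeta$ by $\zeta\mathbb 1_{Y<\Pi}$ from time $t$ until the next scheduled reset, that is, for at least $s_i$ time units. The window therefore lowers the expected integrated cost by at least
$$
\mathbb E[Y\mathbb 1_{Y\ge\Pi}]\ge\Pi\,\mathbb P(Y\ge\Pi). \tag{12}
$$

*Counting alarms.* We have $\mathbb E|e^{As}\zeta|^2=\int_s^{s+s_i}g\ge c\,q(s_i)$, so $\mathbb EY\ge c\,w_is_iq(s_i)\ge c\beta$. As $Y$ is a positive semidefinite quadratic form in a centered Gaussian vector in $\mathbb R^m$, it stochastically dominates $Z^2\,\mathbb EY/m$. Hence
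$$
\mathbb P(Y\ge\Pi)\ge c\,e^{-C\Pi/\beta}\ge c\,e^{-Cn_{\rm eff}}.
$$
By (11), the alarm rate is at least $\delta R$, where $\delta=c\,e^{-Cn_{\rm eff}}\le\frac12$ does not depend on the periodic schedule. By using the seed to deactivate windows at random, we make this rate exactly $\delta R$.

Apply the construction to periodic schedules whose costs approach $J_{\rm TT}((1-\delta)R)$. The total rate is at most $R$, and (10) and (12) give
$$
J_{\rm ET}(R)\le(1+C_1\delta)J^*-\Pi\delta R=(1-\delta)J^*. \qquad ∎
$$

### 4.3 Relating the previous results

**Theorem 9** *Let the agents (1) satisfy Assumption 1. There are $c,C>0$, depending only on $(A,B)$, such that for every $n$, every cost graph with positive degrees, every information structure, and every rate $R>0$,*
$$
c\,e^{-Cn_{\rm eff}}\ \le\ 1-\frac{J_{\rm ET}(R)}{J_{\rm TT}(R)}\ \le\ C\,n_{\rm eff}^{-1/(p+2)} .
$$
*In particular, some decentralized ETC scheme is strictly consistent. Along any sequence of such problems with fixed $(A,B)$, the advantage tends to zero if and only if $n_{\rm eff}\to\infty$.*

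**PROOF.** Combine Propositions 7 and 8. ∎

**Corollary 10** *In the setting of Theorem 9, the following statements hold.*

*(a) If $|\mathcal S_j|\le k$ for all $j$, then $\Gamma\ge c\,e^{-Ck}$, regardless of $n$.*

*(b) Suppose the degrees $w_i$ are equal, every $\mathcal S_j$ has $k$ elements, and every agent lies in $k$ of these sets. Then $n_{\rm eff}=k$, so the advantage vanishes if and only if $k\to\infty$.*

*(c) Consider single integrators with equal degrees. Suppose $k\ge1$ controllers use only broadcast information, while the others also read their local state at every event. Then $n_{\rm eff}=1+(n-k)/k^2$. As $n\to\infty$, the advantage vanishes if and only if $k=o(\sqrt n)$.*

**PROOF.** (a) At a minimizer $\nu$ for $\beta$, we have $H\le\beta\sum_ir_i(\nu)\le\beta kR$.

(b) Since $\sum_ir_i(\nu)\le kR$, convexity and monotonicity show that $\nu_j=R/n$ solves both programs in (4).

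(c) Normalize $w_i=R=1$. Both programs are solved by giving rate $1/k$ to each of the $k$ agents. This yields $H=n-k+k^2$ and $\beta=k^2$. ∎

The two scenarios of [5] are the cases $k=1$ and $k=n$ of (b). In the second, a better rule restores consistency, but no decentralized rule restores an advantage that survives as $n\to\infty$.

Theorem 9 also relates the loss of the advantage to the improvement in performance. For single integrators, scaling a minimizer in (5) to total rate $R$ gives $RH\le\gamma\sum_i\sqrt{w_i}$. An agent refreshed at rate $r$ has mean age at least $1/(2r)$. The broadcast-only cost therefore satisfies $J^{\rm b}_{\rm TT}(R)\ge(\sum_i\sqrt{w_i})^2/(2R)$, and Lemma 5(c) yields
$$
J^{\rm b}_{\rm TT}(R)/J_{\rm TT}(R)\ge n_{\rm eff}/2 .
$$
Thus, the advantage can vanish only if the added information improves periodic performance by an unbounded factor. The converse is false. In (c) with $k=\lceil\sqrt n\rceil$, performance improves by a factor of order $n$, yet $n_{\rm eff}\le2$.

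**Remark 11** *The periodic baseline and the scheme of Proposition 8 use no data broadcast by other agents. Theorem 9 therefore also holds if broadcasts of agent $j$ reach only $\mathcal S_j$, provided the agents can still reset to a common origin.*

### 4.4 Centralized triggering

Let triggers be restricted to positive multiples of $h>0$, with at most one trigger per agent and grid point. The grid prevents a single real-valued triggering time from encoding the entire state.

A *clairvoyant scheme* chooses the schedule as any measurable function of the seed and of all noise paths, including their future. Its controller response $z(t)$ is any measurable function, locally bounded in $t$, of the seed, the schedule up to $t$, and all paths $v_j$ on $[0,t-a_j(t)]$.

**Theorem 12** *In the setting of Theorem 9, let $\Lambda=1+\ln(1+n/(Rh))$. Every clairvoyant scheme with grid spacing $h$ and rate at most $R$ has cost*
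$$
J\ge\Big(1-C(\Lambda/n_{\rm eff})^{1/(p+2)}\Big)J_{\rm TT}(R),
$$
*where $J_{\rm TT}$ is the continuous-time baseline of Definition 2.*

The proof is given in Appendix C. For example, take Corollary 10(b) with $k\ge2$ and $k$ grid points per mean refresh interval, so that $h=n/(k^2R)$. Complete knowledge of the present and future noise then gains at most $C(\ln k/k)^{1/(p+2)}$.

## 5 Extremal examples

We consider single integrators with $R=1$. Rescaling all weights changes neither $\Gamma$ nor $n_{\rm eff}$.

**Proposition 13** *Let $K\ge2$ be even and $n=K+K^3$. Let the cost graph be complete with equal weights, and let the $\mathcal S_j$ be the closed neighborhoods of the complete bipartite graph with sides of sizes $K$ and $K^3$. Then*
$$
\frac n4\le n_{\rm eff}\le2n,\qquad \Gamma\ge\frac{4/\pi-1}{6(K+1)}\ge c\,n_{\rm eff}^{-1/3}.
$$

**PROOF.** Normalize $w_i=1$. One agent from each side suffices to refresh everyone, so $1\le\gamma\le2$ and $n\le H\le2n$. This gives the bounds on $n_{\rm eff}$.

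Suppose a periodic schedule gives total rate $y$ to the large side. The average refresh rate is at most $1-y+y/K^3$ on the large side and at most $(1-y)/K+y$ on the small side. Using the mean-age bound $1/(2r)$, Jensen's inequality, and $1/(1+u)\ge1-u$, the cost is at least
$$
\frac{K^3+(K^3-1)y}{2}+\frac{K^2(1-(K-1)y)}2\ge\frac{K^3+K^2}{2}. \tag{13}
$$

For ETC, let only the small side trigger, once per integer time, and reset all refreshed agents. The large side then costs $K^3/2$. Split the small side into pairs, and give each pair a slot every $T=K/2$ time units. A pair $(i,j)$ uses its slots in cycles of three: first $i$ triggers, then $j$, and the third slot is contested.

Without the third slot, the pair would cost $9T^2$ per cycle. At that slot, resetting $i$ saves $Tx_i^2$ in conditional expectation, and resetting $j$ saves $2Tx_j^2$. These savings are distributed as $2T^2Z_1^2$ and $2T^2Z_2^2$. Award the slot to the larger saving. Since $\mathbb E\max(Z_1^2,Z_2^2)=1+2/\pi$, the pair costs $(7-4/\pi)T^2$ per cycle. Cross terms in (2) vanish, because replacing $v_i$ by $-v_i$ changes only the sign of $x_i$. The total cost is
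$$
\frac{K^3}2+\frac{(7-4/\pi)K^2}{12}. \tag{14}
$$

To decentralize the contest, each of the two agents waits for a time $\eta/(1+\text{its saving})$ and withdraws if it hears the other first. Ties have probability zero, and the cost tends to (14) as $\eta\downarrow0$. Comparing (13) and (14) proves the claim. ∎

**Proposition 14** *Let the $\mathcal S_j$ be the closed neighborhoods of a star with $k\ge25$ leaves. Choose a cost graph in which each leaf has degree $1$ and the hub has degree $e^{-k}$. Then*
$$
n_{\rm eff}=k+e^{-k},\qquad\Gamma\le3e^{-(k-1)/16}.
$$

**PROOF.** Giving the whole rate to the hub maximizes all refresh rates. Hence $H=k+e^{-k}$, $\beta=1$, and $J_{\rm TT}(1)=H/2$.

Consider any ETC scheme, and let $N'$ count the triggers of leaves in $[0,M]$. Each refresh contributes at most $\frac12$ to $\int_0^M(1-a_i\wedge1)\,\mathrm dt$. A hub event refreshes $k$ leaves, and a leaf event refreshes one. Thus
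$$
\sum_{\text{leaves }i}\int_0^M(a_i\wedge1)\,\mathrm dt\ge kM-\frac k2(1+N(M))+\frac{k-1}2N'.
$$
Apply Lemma 6 with $\ell=1$ and $b\equiv(k-1)/8$, and put $\eta=2e^{-b/2}\le\frac12$. In the resulting bound, the coefficient of $\mathbb EN'$ is $(1-\eta)(k-1)/2-2b\ge0$. Lemma 4 then gives $J\ge(1-\eta)k/2$, so $\Gamma\le\eta+e^{-k}$. ∎

## 6 Conclusions

For the linear agents considered here, the advantage of optimal decentralized ETC is governed by the effective event size. It persists when some individual agents must accumulate, between their refreshes, a cost comparable to what the whole network accumulates between events. Otherwise, a periodic schedule is asymptotically as good as every decentralized triggering rule with every admissible controller.

The analysis relies on independent Gaussian noise, full impulsive actuation without input cost, and Assumption 1. Exponentially unstable agents, delays, and the sharpness of the exponent $1/(p+2)$ beyond single integrators are not covered.

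## A Proof of Lemma 4

We show that $v_1,\dots,v_n$ are conditionally independent given $\mathcal H_t$. For independent random elements $X_1,\dots,X_n$, each of the following operations leaves a product law.

1. Conditioning on a function of a single $X_i$.
2. Conditioning on an event $\bigcap_i\{X_i\in E_i\}$.
3. Conditioning on $T=\min_i\tau_i(X_i)$ and the set $I$ of minimizers.

The first two are immediate. For the third, fix a set $I_0$ and condition on $(\tau_i)_{i\in I_0}$. The event $I=I_0$ requires these values to equal a common $s$, and $\tau_i>s$ for all $i\notin I_0$. Hence, given $T=s$ and $I=I_0$, the law is the product of the laws of $X_i$ given $\tau_i=s$ for $i\in I_0$ and given $\tau_i>s$ for $i\notin I_0$.

Operations 3 and 1 show inductively that the $v_i$ are conditionally independent given $h_k$. Exactly $k$ rounds have occurred by time $t$ if and only if $t_k\le t$ and $\tau_i(h_k,v_i)>t$ for all $i$. Given $h_k$, this is an instance of operation 2. On this event, the refresh times are determined by $h_k$, so revealing the local readings is an instance of operation 1. The number of rounds by time $t$ is almost surely finite, which proves the claim.

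Every $z_i(t)$ is $\mathcal H_t$-measurable. Therefore
$$
\mathbb E\big[|x_i-x_j|^2\mid\mathcal H_t\big]\ge\operatorname{tr}\operatorname{Cov}(\xi_i\mid\mathcal H_t)+\operatorname{tr}\operatorname{Cov}(\xi_j\mid\mathcal H_t).
$$
Multiply by $w_{ij}$, sum over $i<j$, and take expectations. ∎

## B Proof of Lemma 6

Firstly, let $e$ be a centered Gaussian vector, $\mu$ a constant vector, $F$ any event, and $b\ge0$. We claim that
$$
\mathbb E[|e-\mu|^2\mathbb 1_F]\ge\mathbb E|e|^2\,\big(1-2e^{-b/2}-b\,\mathbb P(F^c)\big). \tag{B.1}
$$
By summing over coordinates and rescaling, it suffices to treat $e=Z$. We have $(Z-\mu)^2\mathbb 1_F\ge((Z-\mu)^2\wedge b)-b\mathbb 1_{F^c}$. Moreover, $\mathbb P(|Z-\mu|>u)\ge\mathbb P(|Z|>u)$ and $\mathbb P(Z^2>u)\le e^{-u/2}$. Hence
$$
\mathbb E[(Z-\mu)^2\wedge b]\ge1-\int_b^\infty\mathbb P(Z^2>u)\,\mathrm du\ge1-2e^{-b/2},
$$
which proves (B.1).

Secondly, fix $i$ and $t$, and let $F$ be the event that $i$ does not trigger in $(t-\ell,t]$. Define a modified run with the same seed and noise, in which every candidate time of agent $i$ exceeding $t-\ell$ is replaced by $\infty$. By the stopping-time property, this run is measurable with respect to
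$$
\mathcal G=\sigma\big(\text{seed},\ (v_j)_{j\ne i},\ v_i\text{ on }[0,\max(t-\ell,0)]\big).
$$
On $F$, no suppressed candidate time is a minimizer in a round up to time $t$. By induction over rounds, the two runs agree on $F$ up to time $t$.

Let $a^\circ$ be the age of $i$ at time $t$ in the modified run, truncated at $\ell$. If that run has infinitely many rounds by time $t$, which almost surely happens only on $F^c$, put $a^\circ=0$. Let $\mathcal G'$ be generated by $\mathcal G$ and $v_i$ on $[0,t-a^\circ]$. Since $a^\circ\le\ell\wedge t$ is $\mathcal G$-measurable, the vector
$$
e=\xi_i(t)-e^{Aa^\circ}\xi_i(t-a^\circ)
$$
is, given $\mathcal G'$, centered Gaussian with mean square $q(a^\circ)$.

The estimate $\mathbb E[\xi_i(t)\mid\mathcal H_t]$ is a function of the record and the local readings. On $F$, these equal their counterparts in the modified run, which are $\mathcal G'$-measurable. Thus, on $F$, the estimation error equals $e-\mu$ for some $\mathcal G'$-measurable $\mu$. Applying (B.1) conditionally on $\mathcal G'$ gives
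$$
P_i(t)\ge\mathbb E\,\underline q(a^\circ)-\tfrac D2\,\mathbb P(F^c).
$$

Thirdly, $a^\circ=a_i(t)\wedge\ell$ on $F$, and $0\le\underline q\le D/2$. Therefore
$$
P_i(t)\ge\mathbb E\,\underline q(a_i(t)\wedge\ell)-D\,\mathbb P(F^c).
$$
Each trigger of $i$ lies in $(t-\ell,t]$ for a set of times $t$ of length $\ell$. Integrating over $[0,M]$ proves the lemma. ∎

## C Proof of Theorem 12

We retain $\varepsilon,\alpha_i,\ell_i,\psi_i,c_0$ and $\Psi$ from the proof of Proposition 7. Put
$$
Q(a)=\int_0^aq,\qquad\kappa=\max_iw_iQ(\ell_i),\qquad\theta=\frac{c_0}{8\kappa}.
$$
By (8), $\kappa\le C\varepsilon^{-p-1}\beta$. With $\mathbf W=\operatorname{diag}(w_i)\otimes I_m$, we have $\mathbf L\preceq2\mathbf W$, and hence $\mathbf L\mathbf W^{-1}\mathbf L\preceq2\mathbf L$.

Fix the seed, a horizon $M$, and a deterministic grid schedule $\sigma$ on $[0,M]$. Let $\Psi_\sigma$ be its value of $\Psi$, and let $\mathcal C_\sigma=\int_0^Mx^\top\mathbf Lx\,\mathrm dt$ be the cost of running the given controller with $\sigma$. We first prove
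$$
\mathbb E\exp\big(\tfrac\theta2(\Psi_\sigma-\mathcal C_\sigma)\big)\le1. \tag{C.1}
$$

*Decomposition.* The refreshes of agent $i$ divide $[0,M)$ into gaps. Cut each gap longer than $\ell_i$ into equal parts with lengths in $[\ell_i/2,\ell_i]$. Call these parts and the uncut gaps *pieces*. On a piece $I=[t',t'')$ of agent $i$, put
$$
e_i(t)=\int_{t'}^te^{A(t-s)}B\,\mathrm dv_i(s),\qquad\kappa_I=\mathbb E\int_Iw_i|e_i|^2\,\mathrm dt=w_iQ(|I|)\le\kappa .
$$
The remainder $\bar x(t)=x(t)-e(t)$ depends only on the noise increments on pieces that have ended by time $t$. Write $\mathcal C_\sigma=X+Y$, where
$$
X=\int_0^Me^\top\mathbf Le\,\mathrm dt,\qquad Y=\int_0^M(\bar x^\top\mathbf L\bar x+2e^\top\mathbf L\bar x)\,\mathrm dt .
$$

*The term $Y$.* Order all pieces by their right endpoints. Given the noise on earlier pieces, $T_I=\int_Ie_i^\top(\mathbf L\bar x)_i\,\mathrm dt$ is centered Gaussian. By the Cauchy–Schwarz inequality, its conditional variance $V_I$ is at most $\kappa\int_I|(\mathbf L\bar x)_i|^2/w_i\,\mathrm dt$. Hence $\sum_IV_I\le2\kappa\int_0^M\bar x^\top\mathbf L\bar x\,\mathrm dt$. Since $4\theta\kappa\le1$, successive conditioning gives
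$$
\mathbb Ee^{-\theta Y}\le\mathbb E\exp\Big(-2\theta\sum_IT_I-2\theta^2\sum_IV_I\Big)=1. \tag{C.2}
$$

*The term $X$.* Let $\lambda_k$ be the eigenvalues of the covariance operator of $\mathbf L^{1/2}e$ on $L^2([0,M];\mathbb R^{nm})$. Then $X$ is distributed as $\sum_k\lambda_kZ_k^2$, and $\sum_k\lambda_k=\sum_I\kappa_I$. The covariance operator of $\mathbf W^{1/2}e$ is block diagonal with blocks of trace $\kappa_I$. Since $\mathbf L\preceq2\mathbf W$, it follows that $\sum_k\lambda_k^2\le4\sum_I\kappa_I^2$. Therefore
$$
\ln\mathbb Ee^{-\theta X}=-\frac12\sum_k\ln(1+2\theta\lambda_k)\le-\theta\sum_I\kappa_I(1-4\theta\kappa_I). \tag{C.3}
$$

We claim that every piece satisfies
$$
\kappa_I(1-4\theta\kappa_I)\ge w_i\int_I\psi_i(a_i(t))\,\mathrm dt .
$$
For a part of a cut gap, the left-hand side is at least $\kappa_I/2\ge w_i|I|q(\ell_i/4)/4$, and (6) applies. For an uncut gap of length $a$, (7) and Chebyshev's integral inequality give
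$$
\kappa_I-w_i\int_0^a\psi_i\ge\frac{c_0w_i}{\ell_i}\int_0^as\,q(s)\,\mathrm ds\ge\frac{c_0a}{2\ell_i}\kappa_I\ge4\theta\kappa_I^2 .
$$
The last step uses $\kappa_I\le\kappa a/\ell_i$, which follows from convexity of $Q$.

Thus (C.3) yields $\mathbb Ee^{\theta(\Psi_\sigma-X)}\le1$. Together with (C.2) and the Cauchy–Schwarz inequality, this proves (C.1).

*Selecting the schedule.* Let $\rho$ be the law on grid schedules under which each possible trigger is present independently with probability $Rh/(n+Rh)$. There are at most $nM/h$ possible triggers, so a schedule with $|\sigma|$ triggers satisfies
$$
-\ln\rho(\sigma)\le|\sigma|\ln\Big(1+\frac n{Rh}\Big)+RM .
$$
Let $\Sigma$ be the schedule actually chosen. However it depends on the noise, (C.1) implies
$$
\mathbb E\big[\rho(\Sigma)e^{\theta(\Psi_\Sigma-\mathcal C_\Sigma)/2}\big]\le\sum_\sigma\rho(\sigma)\,\mathbb Ee^{\theta(\Psi_\sigma-\mathcal C_\sigma)/2}\le1 .
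$$
By Jensen's inequality, $\mathbb E\Psi_\Sigma\le\mathbb E\mathcal C_\Sigma+\frac2\theta\mathbb E[-\ln\rho(\Sigma)]$. Averaging over the seed and letting $M\to\infty$ gives
$$
\limsup_{M\to\infty}\frac{\mathbb E\Psi_\Sigma}M\le J+C\varepsilon^{-p-1}\beta R\Lambda .
$$
This is (9) with $\beta$ replaced by $\beta\Lambda$. The rest of the proof of Proposition 7 uses only the law of the schedule, and it applies with $n_{\rm eff}/\Lambda$ in place of $n_{\rm eff}$. ∎
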